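# Least-violation equilibria: When they exist at almost every constraint level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized game may leave some players without a feasible strategy. We study profiles at which every player who can meet her constraints plays an exact best response, while every other player minimizes a monotone norm of her violation. Strategy sets are compact and convex. Utilities and constraints are continuous, and respectively concave and convex in the player's own strategy. Any hard coupled constraint has lower semicontinuous sections. We determine exactly which norms guarantee such a profile for almost every vector of individual constraint levels, without any constraint qualification: a countable set must meet every exposed face of the unit ball with a nonnegative normal. Polyhedral norms have this property. For every norm without it, such as the Euclidean norm on two or more constraints, a smooth four-player game has no solution on a set of levels of positive measure. For the $\ell_1$ norm and independent levels with bounded densities, we also give the optimal lower bound on the probability that a finite penalty admits an equilibrium in which every player who can comply does so.

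## 1 Introduction

In a generalized game, the strategies that a player may use depend on the choices of her opponents. Debreu's existence theorem [Deb52] for the *generalized Nash equilibrium* (GNE) requires these feasible sets to be nonempty and lower semicontinuous (l.s.c.), and nonemptiness alone is not enough [Tób22]. Both properties are usually obtained from a uniform Slater condition: whatever the others do, each player can satisfy her constraints strictly. This is the role of the survival assumption in general equilibrium [AD54] and of the strong Slater condition in constrained Markov games [AS00]. It fails as soon as the others can exhaust a resource that a player needs. Exact penalty results for games likewise rely on constraint qualifications or error bounds [FK10, BP22].

Reulke, Touati and El-Azouzi [RTE26] proposed to accept infeasible outcomes. They penalize the individual constraints and take limits of equilibria as the penalty grows. Under a mild condition, each player minimizes her violation at such a limit, as in the feasibility game of Kanzow and Steck [KS16]. However, a player who can meet her constraints may fail to play a best response there. Theorem 2 of [RTE26] excludes this by assuming, among other things, that each feasible set is l.s.c. or a singleton at every profile. The authors ask for weaker conditions and for the influence of the penalty function.

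For a single player, constraint qualifications can be avoided at almost every feasible right-hand side, because the value function is monotone [Cla76]. Games have no such value function. Other genericity results perturb smooth data in a function space [DJS13], assume semialgebraic data [BHP18], or treat a specific market model [Ind26].

In this paper, we fix the utilities and the constraint functions and vary only the right-hand sides, which we call *levels*. We consider concave games with finitely many convex individual constraints and prove three results.

- Suppose that the hard coupled constraint is l.s.c. and that violations are measured by *countably supported* norms, a class containing all monotone polyhedral norms. Then almost every level has a *least-violation equilibrium*: players with a feasible strategy best respond exactly, and the others minimize their violation (Theorem 1). The individual feasible sets need be neither nonempty nor l.s.c.
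- For every other monotone norm this is false, even for smooth games (Theorem 2). The obstruction is a Nikodym set. With two or more constraints, the $\ell_p$ norm guarantees existence almost everywhere if and only if $p\in\{1,\infty\}$.
- Suppose that $M$ levels are independent with densities at most $\phi$, and that utilities have range at most $\Delta$. With probability at least $(1-\phi\Delta/\rho)^M$, the $\ell_1$-penalized game with parameter $\rho>\phi\Delta$ has an equilibrium at which every player who can comply does so. This bound is optimal (Theorem 3).

Section 2 gives the definitions and Section 3 the main results. Section 4 shows that three natural strengthenings of Theorem 1 are false. Section 5 treats quasi-concave utilities, markets and Markov games. The Appendix contains the notations and the construction of the Nikodym set.

## 2 Model and Concept

The set of players is $\mathcal N=\{1,\dots,N\}$. Each strategy set $\mathcal A_i$ is a nonempty, compact, convex and metrizable subset of a locally convex Hausdorff space. This includes the mixed strategies on a compact metric space. We write $\mathcal A=\prod_i\mathcal A_i$. The utility $u_i:\mathcal A\to\mathbb R$ is continuous and concave in $a_i$.

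As in [RTE26], a nonempty compact convex set $\mathcal L\subseteq\mathcal A$ is a *coupled constraint* that is never relaxed, and $L_i(a_{-i})=\{y_i\mid (y_i,a_{-i})\in\mathcal L\}$. We call $\mathcal L$ *l.s.c.* if, whenever $a^n\to a$ in $\mathcal L$ and $y_i\in L_i(a_{-i})$, there are $y_i^n\in L_i(a^n_{-i})$ converging to $y_i$. This holds if $\mathcal L=\mathcal A$ or if $\mathcal L$ is a polytope.

Player $i$ has $m_i\ge0$ *individual constraints*, given by a continuous map $g_i:\mathcal A\to\mathbb R^{m_i}$ whose components are convex in $a_i$. Let $M=\sum_i m_i$. A *level* $b=(b_i)_i\in\mathbb R^M$ defines the game $G^b$, in which player $i$ faces

$$\max_{y_i}\ u_i(y_i,a_{-i})\quad\text{s.t.}\quad y_i\in C_i^b(a_{-i}):=\{y_i\in L_i(a_{-i})\mid g_i(y_i,a_{-i})\le b_i\}.\tag{1}$$

Vector inequalities are componentwise. The games of [RTE26], with closed feasible sets, correspond to $b=0$ when $g_i$ is their penalty function. A level $b_i>0$ is then a tolerance.

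### 2.1 Least-violation equilibrium

A norm on $\mathbb R^m$ is *monotone* if $0\le v\le w$ implies $\|v\|\le\|w\|$. Each player has her own monotone norm, whose index we omit. Her *violation* is

$$\psi_i^b(a)=\big\|(g_i(a)-b_i)^+\big\|,$$

where $v^+$ is the componentwise positive part.

**Definition 1.** A profile $a\in\mathcal L$ is *compliant* if $a_i$ solves (1) for every player with $C_i^b(a_{-i})\neq\emptyset$. It is a *least-violation equilibrium* of $G^b$ if, in addition, $a_i$ minimizes $\psi_i^b(\cdot,a_{-i})$ on $L_i(a_{-i})$ for every other player.

The GNEs are exactly the least-violation equilibria at which all feasible sets are nonempty. Problem (3) of [RTE26] asks in addition that infeasible players break ties by their utility. Example 2 shows that this cannot be achieved almost everywhere.

For $\lambda\ge0$, let $\|\lambda\|_*=\max\{\lambda\cdot w\mid w\ge0,\ \|w\|\le1\}$. The function $v\mapsto\|v^+\|$ is sublinear, so it is the maximum of its linear minorants:

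$$\|v^+\|=\max\{\lambda\cdot v\mid\lambda\ge0,\ \|\lambda\|_*\le1\}.\tag{2}$$

For $\lambda\ge0$ with $\lambda\ne0$, the *face* of $\lambda$ is

$$F(\lambda)=\{w\ge0\mid \|w\|\le1,\ \lambda\cdot w=\|\lambda\|_*\}.$$

It is a nonempty compact convex subset of the unit sphere, and $F$ has a closed graph.

**Definition 2.** A monotone norm is *countably supported* if some countable set meets every face.

For a polyhedral norm, the finitely many vertices of $\{w\ge0\mid\|w\|\le1\}$ meet every face. For a strictly convex norm, every face is a singleton, and by (2) every nonnegative unit vector lies in a face. Such a norm is therefore not countably supported when $m\ge2$.

### 2.2 Penalized game

For $\rho\in\mathbb R^N_{>0}$, let $G^b_\rho$ be the game in which player $i$ maximizes $u_i-\rho_i\psi_i^b$ on $L_i(a_{-i})$. A *penalized solution* of $G^b$ is a limit of GNEs of games $G^b_{\rho^n}$ with $\rho_i^n\to\infty$ for every $i$. This is the concept of [RTE26], except that the parameters may depend on the player, as in [FK10].

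A *Lagrangian equilibrium* of $G^b_\rho$ is a pair $(a,\lambda)\in\mathcal L\times\mathbb R^M_{\ge0}$ such that, for every $i$,

$$a_i\ \text{ maximizes }\ u_i(\cdot,a_{-i})-\lambda_i\cdot g_i(\cdot,a_{-i})\ \text{ on }L_i(a_{-i}),\tag{3}$$

$$\|\lambda_i\|_*\le\rho_i\quad\text{and}\quad\lambda_i\cdot(g_i(a)-b_i)=\rho_i\,\psi_i^b(a).\tag{4}$$

Note that (3) does not involve $b$. Existence follows from Rosen's argument [Ros65].

**Lemma 1.** *Every game $G^b_\rho$ has a Lagrangian equilibrium. For each Lagrangian equilibrium $(a,\lambda)$, the profile $a$ is a GNE of $G^b_\rho$.*

*Proof.* Let $P_i=\{\mu\ge0\mid\|\mu\|_*\le\rho_i\}$. To each $(a,\lambda)\in\mathcal L\times\prod_iP_i$ associate the set

$$\operatorname*{arg\,max}_{y\in\mathcal L}\sum_i\big[u_i(y_i,a_{-i})-\lambda_i\cdot g_i(y_i,a_{-i})\big]\ \times\ \prod_i\operatorname*{arg\,max}_{\mu\in P_i}\ \mu\cdot(g_i(a)-b_i).$$

This correspondence has a closed graph and nonempty convex values, so it has a fixed point [Gli52]. Taking $y=(y_i,a_{-i})$ gives (3), and (2) gives (4). For the second claim, (2) shows that $u_i-\rho_i\psi_i^b\le u_i-\lambda_i\cdot(g_i-b_i)$, with equality at $a$ by (4). We conclude by (3). ∎

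All sets of levels considered below are Lebesgue measurable. Indeed, each equilibrium condition is either closed or excludes a $\sigma$-compact set of deviations, and is therefore Borel. The levels at which the required profiles, multipliers or sequences exist thus form the projection of a Borel subset of a Polish space. Such projections are measurable [Kec95, Theorem 21.10].

## 3 Main Results

Section 3.1 proves existence for countably supported norms, and Section 3.2 proves that no other monotone norm has this property. Section 3.3 treats finite penalties.

### 3.1 Existence at almost every level

At a penalized solution, a player can fail to best respond only if her multiplier diverges. The first lemma shows that a suitable tightening of her constraints justifies the same strategy. The second turns this into a statement about almost every level.

**Lemma 2.** *Let $a\in\mathcal L$, and let $\mu\ge0$ with $\|\mu\|_*=1$ satisfy*

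$$\mu\cdot(g_i(y_i,a_{-i})-b_i)\ge\psi_i^b(a)\quad\text{for all }y_i\in L_i(a_{-i}).\tag{5}$$

*If $b_i'=b_i-tw$ with $t>0$ and $w\in F(\mu)$, then $C_i^{b'}(a_{-i})=\emptyset$ and $a_i$ minimizes $\psi_i^{b'}(\cdot,a_{-i})$ on $L_i(a_{-i})$.*

*Proof.* We have $\mu\cdot w=\|w\|=1$. By (2), (5) and sublinearity,

$$\psi_i^{b'}(y_i,a_{-i})\ge\mu\cdot(g_i(y_i,a_{-i})-b_i)+t\ge\psi_i^b(a)+t\ge\psi_i^{b'}(a).$$

The third term is positive. ∎

**Lemma 3.** *Let $E\subseteq\mathbb R^M$ be measurable and $D\subseteq\mathbb R^M$ countable. Suppose that for every $b\notin E$ there is $w\in D$ such that $b-tw\in E$ for all $t>0$. Then the complement of $E$ is null.*

*Proof.* The complement is the countable union of the measurable sets $B_w=\{b\notin E\mid b-w/n\in E\text{ for all }n\ge1\}$. The difference set $B_w-B_w$ contains no point $w/n$. By Steinhaus' theorem, the difference set of a set of positive measure is a neighborhood of $0$. Hence each $B_w$ is null. ∎

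**Theorem 1.** *Assume that $\mathcal L$ is l.s.c. and that the norm of every player is countably supported. Then $G^b$ has a least-violation equilibrium for almost every $b\in\mathbb R^M$. If all norms are polyhedral, then for almost every $b$ it has one that is also a penalized solution.*

*Proof.* Let $D_i$ be a countable set meeting every face of the norm of player $i$, chosen finite in the polyhedral case. Let $E$ be the set of levels at which the relevant conclusion holds, and fix any $b$.

Take a Lagrangian equilibrium $(a^n,\lambda^n)$ of $G^b_{(n,\dots,n)}$ and put $r_i^n=\|\lambda_i^n\|_*$. By (2) and (4),

$$n\,\psi_i^b(a^n)=\lambda_i^n\cdot(g_i(a^n)-b_i)\le r_i^n\,\psi_i^b(a^n)\le n\,\psi_i^b(a^n),\tag{6}$$

so all these terms are equal. Along a subsequence, $a^n\to a$ and each player falls into one of two cases.

*First case: $\lambda_i^n\to\lambda_i$.* For large $n$ we have $r_i^n<n$, so all terms of (6) vanish. Hence $a_i\in C_i^b(a_{-i})$ and $\lambda_i\cdot(g_i(a)-b_i)=0$. Since $\mathcal L$ is l.s.c., (3) passes to the limit. Every $y_i\in C_i^b(a_{-i})$ therefore satisfies

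$$u_i(y_i,a_{-i})\le u_i(y_i,a_{-i})-\lambda_i\cdot(g_i(y_i,a_{-i})-b_i)\le u_i(a).$$

Thus $a_i$ solves (1). We put $w_i=0$.

*Second case: $r_i^n\to\infty$ and $\lambda_i^n/r_i^n\to\mu_i$.* Divide (3) and (6) by $r_i^n$ and pass to the limit, using again that $\mathcal L$ is l.s.c. Then $a_i$ minimizes $\mu_i\cdot g_i(\cdot,a_{-i})$ on $L_i(a_{-i})$, and $\mu_i\cdot(g_i(a)-b_i)=\psi_i^b(a)$. This gives (5). We choose $w_i\in D_i\cap F(\mu_i)$.

Let $b'=b-tw$ with $t>0$. Players of the first case keep their levels, and Lemma 2 applies to the others. Hence $a$ is a least-violation equilibrium of $G^{b'}$.

If the $D_i$ are finite, pass to a further subsequence on which, for each player of the second case, one point $w_i\in D_i$ lies in every $F(\lambda_i^n)$. This point lies in $F(\mu_i)$, so it is an admissible choice above. By (6), sublinearity and (2),

$$\lambda_i^n\cdot(g_i(a^n)-b_i')=r_i^n\big(\psi_i^b(a^n)+t\big)\ge r_i^n\,\psi_i^{b'}(a^n)\ge\lambda_i^n\cdot(g_i(a^n)-b_i').$$

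Thus $(a^n,\lambda^n)$ is a Lagrangian equilibrium at level $b'$, with parameter $n$ for players of the first case and $r_i^n$ for players of the second. By Lemma 1, $a$ is a penalized solution of $G^{b'}$.

In both settings, $b-tw\in E$ for all $t>0$, and $w$ lies in the countable set $\prod_i(D_i\cup\{0\})$. Lemma 3 completes the proof. ∎

**Remark 1.** The theorem does not follow from Debreu's theorem applied at generic levels. In Example 3, the constraints fail to be l.s.c. at every level of an open set. The proof also shows that, for any monotone norms, the levels with a least-violation equilibrium are dense. We now show that density does not imply full measure.

### 3.2 All other norms fail: a counterexample

Nikodym [Nik27] constructed a planar set of positive measure in which every point lies on a line that meets the set nowhere else. See [Fal86, CCHK18] for hyperplanes. We need a version for an arbitrary uncountable family of disjoint cones. It is proved in the Appendix.

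**Lemma 4.** *Let $\Sigma\subset\mathbb R^m_{>0}$ be a compact set containing uncountably many vectors with pairwise disjoint faces. For every $\varepsilon>0$, there are a compact set $K\subseteq[0,1]^m$ with $\operatorname{vol}(K)>1-\varepsilon$ and a continuous map $\Lambda:K\to\Sigma$ such that*

$$z-tw\notin K\quad\text{for all }z\in K,\ t>0,\ w\in F(\Lambda(z)).\tag{7}$$

**Theorem 2.** *Let $\|\cdot\|$ be a monotone norm on $\mathbb R^m$ that is not countably supported, and let $\varepsilon>0$. There is a four-player game as in Section 2 such that*

*(i) the strategy sets are finite-dimensional, $\mathcal L=\mathcal A$, and the utilities and constraint functions are $C^\infty$,*

*(ii) only player 1 has constraints, and she uses the norm $\|\cdot\|$,*

*(iii) $G^b$ has no least-violation equilibrium for any $b$ in a compact subset of $[0,1]^m$ of measure greater than $1-\varepsilon$.*

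*Proof. First step: disjoint faces.* If two faces meet, then $F(\lambda)\cap F(\mu)=F(\lambda+\mu)$. Hence distinct inclusion-minimal faces are disjoint. A face properly contained in another is a hyperplane section of it and has smaller dimension, so every face contains a minimal one. Since the norm is not countably supported, there are uncountably many minimal faces.

Write each of them as $F(\lambda)$ with $\sum_k\lambda_k=1$. Uncountably many of these vectors have the same support $S$ and have all their nonzero coordinates at least some $\kappa>0$. By monotonicity, setting the coordinates outside $S$ to zero maps each such face into itself. The corresponding faces of the norm restricted to $\mathbb R^S$ are therefore the disjoint sets $F(\lambda)\cap\mathbb R^S$. We take the constraint functions outside $S$ equal to $-1$, so that they play no role for $b\in[0,1]^m$. We may thus assume $S=\{1,\dots,m\}$.

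Apply Lemma 4 to the convex set $\Sigma=\{\nu\mid\sum_k\nu_k=1,\ \nu_k\ge\kappa\text{ for all }k\}$. Extend $\Lambda$ to a continuous map $\mathbb R^m\to\Sigma$, by Tietze's theorem followed by the projection onto $\Sigma$.

*Second step: the game.* Every closed subset of $\mathbb R^m$ is the zero set of a smooth function with values in $[0,1]$. Let $\gamma$ be such a function for $K$. The strategies are

$$(x,y)\in[-R,R]^m\times[-1,1],\qquad h\in[-3,3],\qquad z\in Z,\qquad\nu\in\Sigma$$

for players 1, 2, 3 and 4 respectively. Put $q=x+(h-\nu\cdot x)\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. The constant $R$ is fixed below, and $Z$ is a cube containing all values of $q$. Let

$$g_1=q+y\,\gamma(z)\mathbf 1,\qquad u_1=y,\qquad u_2=hy,\qquad u_3=-|z-q|^2.$$

Let $\chi$ be a smooth convex function on $\mathbb R$ that vanishes exactly on $(-\infty,0]$, and let

$$u_4=-\sum_{k=1}^m\sum_{r\in\mathbb Q}\big[\alpha_{k,r}(z)\,\chi(\nu_k-r)+\beta_{k,r}(z)\,\chi(r-\nu_k)\big].$$

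Here $\alpha_{k,r},\beta_{k,r}\ge0$ are smooth and positive exactly on $\{\Lambda_k<r\}$ and $\{\Lambda_k>r\}$ respectively. They are scaled so that the series converges with all derivatives on compact sets. Then $u_4$ is concave in $\nu$, is nonpositive, and vanishes exactly when $\nu=\Lambda(z)$. The map $g_1$ is affine in $(x,y)$, so the game satisfies the assumptions of Section 2.

For $b\in[0,1]^m$, the number

$$s(y):=\nu\cdot(g_1-b)=h+y\gamma(z)-\nu\cdot b\in[-5,5]$$

does not depend on $x$. We claim that

$$\min_x\psi_1^b=s(y)^+/\|\nu\|_*.\tag{8}$$

The inequality $\ge$ follows from (2). For equality, take $w\in F(\nu)$ and $x=b+s(y)w/\|\nu\|_*$. Then $\nu\cdot x=h+y\gamma(z)$, so $g_1=x$ and the violation is $s(y)^+/\|\nu\|_*$. These points $x$ form a bounded set, and we choose $R$ so that $[-R,R]^m$ contains it.

*Third step: nonexistence.* Suppose that $b\in K$ and that $G^b$ has a least-violation equilibrium. At this profile, $z=q$ and $\nu=\Lambda(z)$, and hence $\nu\cdot z=h$.

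If $y<0$, then $h=-3$ and $s(1)<0$. By (8), player 1 has a feasible strategy with $y=1$, a contradiction. If $y>0$, then $h=3$, so $s\ge1$ on $[-1,1]$ and she has no feasible strategy. Moreover, $\nu\cdot z=3$ implies $z\notin K$, so $\gamma(z)>0$. By (8) she must play $y=-1$, again a contradiction. Therefore $y=0$, $g_1=z$ and $s(0)=\nu\cdot(z-b)$.

Suppose that player 1 has a feasible strategy. Then $z\le b$, and by optimality $s(y')>0$ for all $y'\in(0,1]$. Hence $s(0)=0$ and $\gamma(z)>0$. As $\nu$ is strictly positive, $s(0)=0$ gives $z=b\in K$, which contradicts $\gamma(z)>0$.

Suppose that she has none. Then $s>0$ on $[-1,1]$, and $y=0$ minimizes (8) only if $\gamma(z)=0$. Hence $z\in K$. The vector $v=z-b$ satisfies $\nu\cdot v=\|\nu\|_*\|v^+\|>0$ by (8). Since $\nu\cdot v\le\nu\cdot v^+\le\|\nu\|_*\|v^+\|$ and $\nu$ is strictly positive, it follows that $v\ge0$ and $v/\|v\|\in F(\Lambda(z))$. By (7), $b=z-v\notin K$. This is a contradiction. ∎

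**Corollary 1.** *A monotone norm yields a least-violation equilibrium at almost every level, in every game of Section 2 with $\mathcal L$ l.s.c. whose constrained players use it, if and only if it is countably supported. For the $\ell_p$ norm on $\mathbb R^m$ with $m\ge2$, this holds if and only if $p\in\{1,\infty\}$.*

Definition 1 is unchanged if $\psi_i^b$ is squared. The negative result therefore covers the usual least-squares measure of infeasibility.

### 3.3 Exact penalization with high probability

We now keep the penalty finite. The next lemma is a quantitative counterpart of Lemma 3. It is in the spirit of the isolation lemma [MVV87], whose product form is due to Ta-Shma [TS15].

**Lemma 5.** *Let $E\subseteq\mathbb R^M$ be measurable and $0<\delta<1/\phi$. Suppose that for every $x\in\mathbb R^M$ there is a possibly empty set $I\subseteq\{1,\dots,M\}$ such that*

$$\{x'\mid x'_k\le x_k-\delta\text{ for }k\in I,\ \ x'_k=x_k\text{ for }k\notin I\}\subseteq E.$$

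*If $b$ has independent coordinates with densities $p_k\le\phi$, then $\Pr(b\in E)\ge(1-\phi\delta)^M$.*

*Proof.* Fix $n\ge1$ and $\xi\in[0,\delta)^M$. Let $X_k=\{\xi_k+j\delta\mid j\in\mathbb Z,\ -n\le j<n\}$, $X=\prod_kX_k$ and $p(x)=\prod_kp_k(x_k)$. Let $V$ be the space of real functions on $X$ whose sum along every axis-parallel line is zero.

We claim that no nonzero $f\in V$ vanishes on $E\cap X$. Take $x$ maximal in the support of $f$ for the componentwise order, with its set $I$. Sum over the points $x'\in X$ that agree with $x$ outside $I$. Using the zero line sums once for each $k\in I$, we get

$$\sum_{x'_k<x_k\ \forall k\in I}f(x')=(-1)^{|I|}\sum_{x'_k\ge x_k\ \forall k\in I}f(x')=(-1)^{|I|}f(x)\ne0.$$

All points of the first sum lie in $E$, which proves the claim.

Let $x_k^*$ maximize $p_k$ on $X_k$, and let $X^0=\prod_k(X_k\setminus\{x_k^*\})$. For $c\in X^0$, put

$$f_c(x)=\prod_k\big(1_{\{x_k=c_k\}}-1_{\{x_k=x_k^*\}}\big).$$

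These functions lie in $V$. They are linearly independent, as their restrictions to $X^0$ show, and $f_c$ is supported in $\{p\ge p(c)\}$. By the claim, the $f_c$ with $p(c)\ge s$ remain independent on $E\cap X\cap\{p\ge s\}$. Hence

$$\#\{x\in E\cap X\mid p(x)\ge s\}\ge\#\{c\in X^0\mid p(c)\ge s\}.$$

Integrating over $s>0$ gives

$$\sum_{x\in E\cap X}p(x)\ge\prod_k\Big(\sum_{X_k}p_k-\max_{X_k}p_k\Big).$$

The $k$-th factor depends only on $\xi_k$, and its integral over $[0,\delta)$ is at least $\Pr(|b_k|\le n\delta)-\phi\delta$. The integral of the left side over $\xi$ is at most $\Pr(b\in E)$. It remains to let $n\to\infty$. ∎

**Theorem 3.** *Let all players use the $\ell_1$ norm and a common parameter $\rho$, and let $\max u_i-\min u_i\le\Delta$ for all $i$, where $\Delta>0$. Let the $M$ coordinates of $b$ be independent with densities at most $\phi$. If $\rho>\phi\Delta$, then*

$$\Pr\big(G^b_\rho\text{ has a compliant GNE}\big)\ge\Big(1-\frac{\phi\Delta}{\rho}\Big)^M.$$

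*The set $\mathcal L$ need not be l.s.c. For all $N$, $(m_i)_i$, $\phi$, $\Delta$ and $\rho>\phi\Delta$, no larger bound holds.*

*Proof.* Fix $\delta\in(\Delta/\rho,1/\phi)$. Let $E$ be the set of levels that have a Lagrangian equilibrium at which each constraint is either satisfied or violated by at least $\delta$.

For the $\ell_1$ norm, (4) says that each multiplier lies in $[0,\rho]$, equals $\rho$ if its constraint is violated, and equals $0$ if its constraint is strictly satisfied. Given any level, take a Lagrangian equilibrium and let $I$ be its set of violated constraints. It remains a Lagrangian equilibrium when the levels in $I$ are lowered by arbitrary amounts. Thus Lemma 5 applies, and $\Pr(b\in E)\ge(1-\phi\delta)^M$.

Let $b\in E$, with the corresponding GNE $a$ of $G^b_\rho$. If $\psi_i^b(a)=0$, then $a_i$ solves (1). Otherwise $\rho\psi_i^b(a)\ge\rho\delta>\Delta$, so any feasible strategy would be a profitable deviation. Hence $C_i^b(a_{-i})=\emptyset$. Thus $a$ is compliant, and the bound follows as $\delta\downarrow\Delta/\rho$.

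For optimality, take $\mathcal L=[0,1]^N$, $u_i=\Delta a_i$, and all components of $g_i$ equal to $\delta' a_i$, where $0<\delta'<\Delta/\rho$. Let the levels be uniform on $[0,1/\phi]$, so that they are almost surely distinct and the strategy $0$ is feasible. If the smallest level $\beta$ of a player is below $\delta'$, her penalized utility has slope $\Delta-\rho\delta'>0$ just beyond $\beta/\delta'$. All her best responses are then infeasible. The probability of a compliant GNE is therefore at most $(1-\phi\delta')^M$, and we let $\delta'\uparrow\Delta/\rho$. ∎

**Remark 2.** The choice $\rho=M\phi\Delta/\eta$ with $0<\eta<1$ gives probability at least $1-\eta$, whatever the dimensions and the regularity of the game. At any GNE of $G^b_\rho$, each player is within $\Delta/\rho$ of her least violation and cannot raise her utility without raising her violation. The lower bound also holds if one constraint, with a single level, is imposed on several players. It suffices to give that constraint a single multiplier in $[0,\rho]$ in the proof of Lemma 1.

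## 4 Examples

The following games show the limits of Theorem 1. In each of them, $\mathcal L=\mathcal A$ and a single constraint is measured by the absolute value.

**Example 1 (exceptional levels occur).** Let $a_1,a_2\in[0,1]$, with $u_1=a_1$, $g_1=a_1a_2$ and $u_2=-(a_2-a_1)^2$. At $b=0$, player 1 answers $a_2=0$ with $1$ and every $a_2>0$ with $0$, while player 2 copies her. There is no least-violation equilibrium. The profile $(0,0)$ is one for every $b<0$, and $(\sqrt b,\sqrt b)$ is one for $0<b\le1$.

**Example 2 (ties cannot be broken by utility).** Let $a_1,a_2\in[-1,1]$, with $u_1=a_1$ and $g_1=u_2=a_1a_2$. For $b<-1$, player 1 is always infeasible and minimizes $a_1a_2$. The only least-violation equilibrium is $(0,0)$. There all her strategies have the same violation, and her utility would select $a_1=1$. Hence, for every $b<-1$, no profile solves problem (3) of [RTE26] for both players. This is the familiar failure of existence under lexicographic preferences [Fis71].

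**Example 3 (the parameters must depend on the player).** Let $a_1,a_2,a_3\in[-1,1]$ and $b\in(-1,1)^2$, with

$$u_1=a_1,\quad g_1=1+a_1^2/2,\qquad u_2=a_2,\quad g_2=a_3+2a_1a_2,\qquad u_3=a_2a_3.$$

For every such $b$, the correspondence $C_2^b$ is not l.s.c. at $(a_1,a_3)=(0,b_2)$.

Take a large common parameter $\rho$. Then $a_1=1/\rho$, and the penalized utility of player 2 has slope $1$ where her constraint is slack and slope $-1$ where it is violated. If $a_2>0$, then $a_3=1$ and she prefers $-1$. If $a_2<0$, then $a_3=-1$ and she prefers $1$. The unique GNE is therefore $(1/\rho,0,b_2)$. At its limit, all strategies of player 2 are feasible and she does not best respond.

With $\rho_2=\rho_1/2$ instead, $(1/\rho_1,0,1)$ is a GNE for large $\rho_1$. Its limit $(0,0,1)$ is a least-violation equilibrium.

## 5 Relation to other concepts

### 5.1 Social and competitive equilibrium

Debreu's theorem allows quasi-concave utilities. The existence part of Theorem 1 extends to them, through a quasi-equilibrium construction in the style of [Deb62].

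**Corollary 2.** *Let $\mathcal L=\mathcal A$ and let all norms be countably supported. If each $u_i$ is continuous and only quasi-concave in $a_i$, then $G^b$ still has a least-violation equilibrium for almost every $b$.*

*Proof.* Fix $b$. If some $y_i$ satisfies all constraints of player $i$ strictly against $a_{-i}$, let $R_i(a)$ be the solution set of (1). Otherwise, let $R_i(a)$ be the set of minimizers of $\psi_i^b(\cdot,a_{-i})$. The values are nonempty and convex.

The first situation holds on an open set, where $C_i^b$ is continuous and the maximum theorem applies. At the remaining profiles the graph of $R_i$ is closed as well, because $R_i$ always consists of minimizers of $\psi_i^b$. Hence $\prod_iR_i$ has a fixed point $a$.

Every player satisfies Definition 1 at $a$, except possibly those with a feasible strategy but no strictly feasible one. For such a player $\psi_i^b(a)=0$, and the convex set $\{v\mid v\ge g_i(y_i,a_{-i})-b_i\text{ for some }y_i\}$ misses the open negative orthant. Separation gives a vector $\mu$ satisfying (5). Lemmas 2 and 3 now apply as in Theorem 1. ∎

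For markets with fixed incomes, this removes the assumption that each consumer has a bundle costing less than her income.

**Corollary 3.** *Let $n$ consumers have compact convex consumption sets $X_i\subset\mathbb R^\ell_{\ge0}$ and continuous quasi-concave utilities. Let the supply $\omega$ exceed $\sum_i\underline x_i$ in every coordinate, for some $\underline x_i\in X_i$. For almost every income vector $b\in\mathbb R^n_{>0}$, there are prices $p\ge0$ and bundles $x_i\in X_i$ such that*

*(i) $\sum_ix_i\le\omega$ and $p\cdot(\omega-\sum_ix_i)=0$,*

*(ii) each consumer who can afford a bundle of $X_i$ maximizes her utility within her budget,*

*(iii) each other consumer receives a cheapest bundle of $X_i$.*

*Proof.* It suffices to treat incomes with $\sum_ib_i\le\beta$ for a fixed $\beta$. Let $g_i=p\cdot x_i$, and add an auctioneer who chooses $p\in[0,P]^\ell$ to maximize $p\cdot(\sum_ix_i-\omega)$. Corollary 2 gives (ii) and (iii). The auctioneer's utility is nonnegative, and $p\cdot x_i\le b_i+p\cdot\underline x_i$ for every consumer. Hence $p\cdot(\omega-\sum_i\underline x_i)\le\beta$. If $P$ was chosen large enough, all prices are below $P$, and the auctioneer's optimality gives (i). ∎

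### 5.2 Constrained Markov games

Consider a discounted stochastic game with finitely many states and actions and a fixed initial distribution. Let $u_i$ and the components of $g_i$ be expected discounted sums of stage payoffs and costs. Let $\mathcal A_i$ be the set of stationary strategies, and let $\mathcal L=\mathcal A$. Altman and Shwartz [AS00] obtain a stationary equilibrium under the strong Slater condition. Without that condition, we have the following.

**Corollary 4.** *Under the same assumptions on norms, levels and parameters, Theorem 1 and the lower bound of Theorem 3 hold for these games, also against history-dependent deviations.*

*Proof.* The functions $u_i$ and $g_i$ are continuous on $\mathcal A$. In both proofs, concavity and convexity were used only for the fixed point in Lemma 1. Given $(a,\lambda)$, player $i$ faces a Markov decision process with objective $u_i-\lambda_i\cdot g_i$. Consider her stationary strategies that use only optimal actions of this process in every state. They form a nonempty convex set, with a closed graph in $(a,\lambda)$, as in [Fin64]. Using the product of these sets as the first factor in Lemma 1 yields a Lagrangian equilibrium. Finally, against stationary opponents, every strategy has the same discounted occupation measure as some stationary strategy [Alt99, Chapter 3]. ∎

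## 6 Future Works

Our proofs find an equilibrium at a typical level by starting from equilibria at other levels, and they give no efficient algorithm. The complexity of finding a compliant GNE at a given random level is open. Corollary 1 settles the case of norms, but not that of convex penalties which are not functions of a norm. For those, the rays in (7) become curves. It also remains open which games admit existence almost everywhere when the levels of different players are tied together.

## Appendix

| Symbol | Meaning |
|---|---|
| $G^b$, $G^b_\rho$ | game at level $b$ and its penalized version |
| $\mathcal L$, $L_i$ | coupled constraint and its sections |
| $C_i^b$, $\psi_i^b$ | feasible set and violation of player $i$ |
| $M$ | total number of individual constraints |
| $F(\lambda)$ | face of the unit ball with normal $\lambda$ |
| $\lvert v\rvert$, $\operatorname{vol}$ | Euclidean norm and Lebesgue measure |
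| $K-Q$ | set of all $z-v$ with $z\in K$ and $v\in Q$ |

*Table 1: Notations.*

We prove Lemma 4 through two preliminary results.

**Definition 3.** A family $(Q_c)$ of compact subsets of $\mathbb R^m$ is *compressible* if, for every $\varepsilon>0$, there are finitely many indices $c_j$ and compact sets $K_j\subseteq[0,1]^m$ such that

$$\operatorname{vol}\Big([0,1]^m\setminus\bigcup_jK_j\Big)<\varepsilon\quad\text{and}\quad\operatorname{vol}\Big(\bigcup_j(K_j-Q_{c_j})\Big)<\varepsilon.$$

**Definition 4.** Let $e\in\mathbb R^d$ be a unit vector and $\eta>0$. An uncountable set $T\subseteq\mathbb R^d$ is *$(e,\eta)$-directed* if each of its uncountable subsets contains distinct points $\tau,\tau'$ such that $(\tau'-\tau)/|\tau'-\tau|$ is within $\eta$ of $e$.

For each $\eta$, every uncountable set contains an $(e,\eta)$-directed subset for some $e$. Otherwise, take a finite $\eta$-net of the unit sphere and pass to an uncountable subset that excludes each of its directions in turn. The final set would contain no two distinct points.

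The next proof adapts the random construction and the percolation estimate of Bateman and Katz [BK08]. See also [Bat09]. We write points of $\mathbb R^m$ as $(x,y,z')\in\mathbb R^d\times\mathbb R\times\mathbb R^{m-d-1}$.

**Lemma 6.** *Let $R,\delta>0$, and let $T\subseteq\mathbb R^d$ contain an $(e,\eta)$-directed set for a fixed $e$ and every $\eta>0$. Then the following family is compressible:*

$$H_\tau=\{v=(x,y,z')\mid |v|\le R,\ y=\tau\cdot x,\ |e\cdot x|\ge2\delta\},\qquad\tau\in T.$$

*Proof.* A dilation of $\mathbb R^m$ changes the cube, $R$ and $\delta$, but not $T$. We may thus assume that the cube and its translates by all $-v$, $v\in H_\tau$, lie in the ball $B$ of radius $1/2$ around $0$. Decreasing $\delta$ only enlarges the sets $H_\tau$, so we may also assume $\delta\le1/2$. Fix $n\ge2$ and put $\eta=2^{-n-4}/(n+1)$.

*First step: a tree of slopes.* Let $T_\emptyset\subseteq T$ be $(e,\eta)$-directed. Suppose that an uncountable set $T_\sigma\subseteq T_\emptyset$ is given for a binary word $\sigma$ of length less than $n$. All but countably many of its points are condensation points. Choose two of these, $\tau_{\sigma0}$ and $\tau_{\sigma1}$, at distance $\ell_\sigma>0$, with $|(\tau_{\sigma1}-\tau_{\sigma0})/\ell_\sigma-e|\le\eta$. Let $T_{\sigma j}$ consist of the points of $T_\sigma$ within $\eta\ell_\sigma$ of $\tau_{\sigma j}$. Every word $\omega$ of length $n$ with prefix $\sigma j$ then satisfies

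$$|\tau_\omega-\tau_{\sigma0}-j\ell_\sigma e|\le2\eta\ell_\sigma.\tag{9}$$

*Second step: one random trial.* Choose independently $r$ uniform on $[-1/2,1/2]$ and each $\theta_\sigma$ uniform on $[0,2)$. A word $\omega$ of length $n$ *reaches* $z=(x,y,z')\in B$ if

$$\Big\lfloor\theta_\sigma+\frac{y-\tau_\omega\cdot(x-re)}{\ell_\sigma}\Big\rfloor\equiv j\pmod2\quad\text{for every prefix }\sigma j\text{ of }\omega.\tag{10}$$

Fix $z$ and $r$, and put $t=e\cdot x-r\in[-1,1]$. The variables $\theta'_\sigma=\theta_\sigma+(y-\tau_{\sigma0}\cdot(x-re))/\ell_\sigma$ are independent and uniform modulo $2$. Since $|x-re|\le1$, (9) shows that the argument of the floor in (10) is within $2\eta$ of $\theta'_\sigma-jt$. Replacing it by $\theta'_\sigma-jt$ has an effect only if one of these fewer than $2^{n+1}$ numbers is within $2\eta$ of an integer. This has probability at most $2^{n+3}\eta=1/(2n+2)$.

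After the replacement, each condition depends only on the edge from $\sigma$ to $\sigma j$. Each of the two edges leaving $\sigma$ satisfies its condition with probability $1/2$, and both do with probability $|t|/2$. Different nodes are independent. The probability $p_k$ that some path of length $k$ from the root satisfies all its conditions therefore obeys

$$p_0=1,\qquad p_{k+1}=p_k-\tfrac{|t|}2\,p_k^2.$$

Hence $|t|/2\le1/p_{k+1}-1/p_k\le|t|$, so $p_n$ lies between $1/(1+n|t|)$ and $2/(1+n|t|)$. Including the error of the replacement, we obtain

$$\frac1{2(1+n|t|)}\le\Pr(z\text{ is reached}\mid r)\le\frac3{1+n|t|}.$$

Call $z$ *near* if it is reached and $|t|\le\delta$, and *far* if it is reached and $|t|\ge\delta$. The variable $t$ is uniform on an interval of length $1$ that contains $[0,\delta]$ or $[-\delta,0]$. Thus

$$\Pr(z\text{ is near})\ge\frac{\log(1+n\delta)}{2n},\qquad\Pr(z\text{ is far})\le\frac3{n\delta}.$$

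*Third step: repetition.* Perform $\lceil n/\sqrt{\log n}\,\rceil$ independent trials. As $n\to\infty$, the probability that $z$ is near in no trial and the probability that it is far in some trial both tend to $0$, uniformly on $B$. By Fubini's theorem, for large $n$ there is an outcome in which both sets of points have measure less than $\varepsilon$.

For each trial and each word $\omega$, consider the points of the cube reached by $\omega$ with $|t|\le\delta$. If $z$ is such a point and $v\in H_{\tau_\omega}$, then (10) also holds at $z-v$, where $|t|\ge\delta$. So $z-v$ is far. Compact subsets of these finitely many sets, of nearly the same measure, satisfy Definition 3. ∎

**Lemma 7.** *Let $(Q_c)$ be a family, with an uncountable index set, of compact convex and possibly empty subsets of $\mathbb R^m\setminus\{0\}$. If the cones $\mathbb R_{>0}Q_c$ are pairwise disjoint, then the family is compressible.*

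*Proof.* We use induction on the largest dimension $d$ of the linear spans. If some $Q_c$ is empty, as happens for $d=0$, the claim is trivial. Otherwise, it suffices to treat an uncountable subfamily. We may thus assume that all $Q_c$ lie in a ball of radius $R$ around $0$, and that their spans have dimension $d$ and are graphs over the same $d$ coordinates $x$.

Cones with a common span have disjoint nonempty interiors in that span, so only countably many can share it. Hence $d<m$. Moreover, for one remaining coordinate $y$, the relation $y=\tau_c\cdot x$ on the span of $Q_c$ involves uncountably many different vectors $\tau_c$. Keeping one index for each of them, we write the family as $(Q_\tau)_{\tau\in T}$.

*First step: a direction for each set.* Let $T(\tau,\alpha)$ consist of the $\tau'\in T$ such that $Q_{\tau'}$ is within Hausdorff distance $\alpha$ of $Q_\tau$. Fix $n$, and consider those $\tau$ for which $T(\tau,1/n)$ contains no $(e,1/n)$-directed set for any $e$. There are only countably many of them. Otherwise, since the Hausdorff metric is separable, uncountably many of the corresponding sets would be within $1/n$ of each other. Their indices would contain a directed subset, which is a contradiction.

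Thus, for all $\tau$ in an uncountable set $T'$ and all $n$, the set $T(\tau,1/n)$ contains an $(e_n,1/n)$-directed set. Let $e_\tau$ be an accumulation point of $(e_n)$. Then $T(\tau,\alpha)$ contains an $(e_\tau,\eta)$-directed set for all $\alpha,\eta>0$.

*Second step: induction.* For $\tau\in T'$, let $Q'_\tau=\{v\in Q_\tau\mid e_\tau\cdot x(v)=0\}$. These sets have spans of dimension less than $d$, so they form a compressible family. Take $(\tau_j,K_j)_{j\le J}$ as in Definition 3, and an open set $U$ of measure less than $\varepsilon$ that contains all $K_j-Q'_{\tau_j}$. By compactness, there is $\delta>0$ such that

$$K_j-v\subseteq U\quad\text{whenever }\operatorname{dist}(v,Q_{\tau_j})\le\delta\text{ and }|e_{\tau_j}\cdot x(v)|\le2\delta.\tag{11}$$

For each $j$, apply Lemma 6 to $T(\tau_j,\delta)$ and $e_{\tau_j}$, with accuracy $\varepsilon/J$. This gives pairs $(\tau_{jl},K_{jl})$. Every $v\in Q_{\tau_{jl}}$ either lies in $H_{\tau_{jl}}$ or is covered by (11). The pairs $(\tau_{jl},K_j\cap K_{jl})$ therefore satisfy Definition 3 with $2\varepsilon$. ∎

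*Proof of Lemma 4.* Let $X\subseteq\Sigma$ be uncountable with pairwise disjoint faces. After removing countably many points, every open set that meets $X$ does so in uncountably many points. Put

$$Q_n(\lambda)=\{tw\mid 1/n\le t\le n,\ w\in F(\lambda)\}.$$

These sets are compact and convex, and they depend upper semicontinuously on $\lambda$.

At each stage $n$, we construct finitely many disjoint compact *pieces*. Each piece has a *label*, which is a relatively open subset of $\Sigma$ meeting $X$. Stage $0$ has the single piece $[0,1]^m$ with label $\Sigma$. For $n\ge1$, we require that

(a) each piece lies in a piece of stage $n-1$, and its label has diameter at most $1/n$ and lies in the label of that piece,

(b) the pieces lose less than $\varepsilon2^{-n-1}$ in total measure from stage $n-1$,

(c) an open set $U_n$ of measure less than $\varepsilon2^{-n-1}$ contains $K'-Q_n(\lambda)$, for each piece $K'$ and each $\lambda$ in the closure of its label.

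To obtain stage $n$, take each piece of stage $n-1$, with label $W$, and apply Lemma 7 to $(Q_n(\lambda))_{\lambda\in X\cap W}$ with a sufficiently small accuracy. Intersect the resulting compact sets with that piece. Make them disjoint by passing to compact subsets, at an arbitrarily small cost in the measure of their union. Each new piece $K'$ comes with a vector $\lambda'\in X\cap W$, and we choose $U_n$ containing all sets $K'-Q_n(\lambda')$. By compactness and upper semicontinuity, a small neighborhood of $\lambda'$ is a label satisfying (a) and (c).

Let $K$ be the set of points that lie in a piece at every stage and in no $U_n$. It is compact, and $\operatorname{vol}(K)>1-\varepsilon$. For $z\in K$, let $\Lambda(z)$ be the unique point common to the closures of its labels. The pieces of each stage are at positive distance from each other, so (a) implies that $\Lambda$ is continuous. Finally, let $t>0$ and $w\in F(\Lambda(z))$. For large $n$ we have $tw\in Q_n(\Lambda(z))$, so $z-tw\in U_n$ by (c). Hence $z-tw\notin K$. ∎
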